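\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\calclayout
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}

\title[Higher order control problems and the first variation formula]
{Control problems with Euler--Lagrange constraints of higher order and the first variation formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Principle of Minimal Labour and of the generalised Pontryagin Maximum Principle of Cardin, Giannotti and Spiro. These concern smooth terminal cost problems in which the initial data may vary and the evolution obeys the Euler--Lagrange equations of a time-dependent Lagrangian $L(t,q,\ldots,d^rq/dt^r,u(t))$ of any order. The maximum principle is for constraints of normal type and for admissible needle variations whose initial data tend to the optimal one. Both principles follow from one identity, obtained by differentiating their corrective term with respect to the homotopy parameter. Differential forms, Stokes Theorem and enlarged control problems are not needed. Some points of the original statements have to be corrected or made explicit, and we show by examples that this cannot be avoided.
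\end{abstract}

\maketitle

\section{Introduction}

In \cite{CGS1} Cardin, Giannotti and Spiro extended the geometric proof of the Pontryagin Maximum Principle (PMP) given in \cite{CS} to smooth control problems constrained by Euler--Lagrange equations of arbitrary order. Their \emph{Principle of Minimal Labour} says that a certain double integral has a fixed sign on every homotopy of controlled curves issuing from an optimal one. For constraints of normal type they deduced a \emph{generalised PMP}, which allows variations of the initial data and contains a corrective term. The sequel \cite{CGS2} builds on these results to treat data of low regularity. We know of no proof of them in this generality other than the original one.

Here we prove both principles with the first variation formula and Gronwall's inequality. The order of the Lagrangian, the configuration manifold and the constraints on the initial data are arbitrary, and the Lagrangian may be degenerate. Read literally, the statements of \cite{CGS1} admit counterexamples. We prove them under the five conventions listed in Sect.~\ref{main}, each of which is shown to be needed.

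The tools are classical. The higher order first variation formula and its momenta go back to Ostrogradsky \cite{Os}; see \cite{WPT} for a recent account. Using it to differentiate a stationary action with respect to a parameter is the familiar argument of the envelope theorem. For first order problems with free endpoint, elementary proofs of the PMP by computing the increment of the cost are found in \cite{Ro,IT}, and the kinship of \cite{IT} with \cite{CGS1} is pointed out in \cite{CGS2}. The auxiliary functions in the corrective term, with their matching boundary conditions, are due to \cite{CGS1}. Our passage to the limit along needle variations \cite{PBGM} follows the idea used in \cite{CS,CGS1}. What is new is the direct evaluation of the corrective term, which replaces all the geometric constructions of \cite{CGS1}.

The plan is the following. Sect.~\ref{overview} compares the two proofs and describes the results. Sect.~\ref{prelim} and Sect.~\ref{triples} contain the first variation formula and the definitions. The two principles are proved in Sect.~\ref{labour} and Sect.~\ref{pmp}. The examples are in Sect.~\ref{examples}. Statement numbers in \cite{CGS1,CGS2} refer to the arXiv texts.

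\section{An overview of the approach and main results}\label{overview}

\subsection{The original proof in a nutshell}
In \cite{CGS1} the control problem is replaced twice by an equivalent one. If $N$ is the number of degrees of freedom and $r$ the order, one first adds $3Nr$ variables and then two more, modifying the Lagrangian and the admissible initial data each time. On the jet bundle of the resulting manifold one constructs a controlled Poincar\'e--Cartan form and determines its differential modulo products of contact forms \cite[Lemma 5.2]{CGS1}. Stokes Theorem gives a homotopy formula for the enlarged problem, which is then transferred to the original one \cite[Thm.~6.1, Cor.~6.5]{CGS1}. The extra variables survive in a function $\mu'$, which gives the corrective term. The version of the PMP without that term takes two further forms of Poincar\'e--Cartan type and two further applications of Stokes Theorem \cite[Lemma 7.6]{CGS1}.

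\subsection{A shorter road map}
We stay with the original problem and differentiate the definition of $\mu'$ with respect to the homotopy parameter $s$. Apart from the term due to the control, the integrands become time derivatives, and one is left with
\[
\frac{\p \mu'}{\p s}(T,s)=\frac{dC}{ds}-\int_0^T\frac{\p L}{\p u}\,\frac{\p u}{\p s}\,dt\ ,
\]
where $C$ is the terminal cost. Integration in $s$ gives the Principle of Minimal Labour. Expanding the last integral to first order in the width of a needle gives the PMP. The version without corrective term follows from the first variation formula and the same expansion, with no use of $\mu'$.

\subsection{Main results}\label{main}
All data are smooth. Under conventions (i)--(v) below we prove the following.

\smallskip\noindent
\textbf{Principle of Minimal Labour} (Theorems \ref{homotopy} and \ref{pml}; compare \cite[Cor.~6.5(i), Thm.~6.6]{CGS1}). \emph{The labour of a homotopy of controlled curves equals the decrease of the terminal cost. It is therefore non-positive on the homotopies that start from an optimal curve. This characterises optimality if any two controlled curves are joined by such a homotopy.}

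\smallskip\noindent
\textbf{Generalised PMP} (Theorem \ref{gpmp} and Corollary \ref{gpmp2}; compare \cite[Thm.~7.5, Cor.~7.7]{CGS1}). \emph{Let the constraints be of normal type, let $q_o$ be optimal with control $u_o$, and put $\cP_t(v):=-L(j^r_tq_o,v)$. Every admissible needle variation at time $\tau$, with ceiling value $\omega$ and width $\ve$, satisfies
\[
\cP_\tau(\omega)-\liminf_{\ve\to0^+}\frac{\mu'_\ve(T,1)-\mu'_\ve(T,0)}{\ve}\leq\cP_\tau(u_o(\tau))\ .
\]
If the variation is also good, in the sense of \eqref{good}, the corrective term can be omitted.}

\smallskip
The conventions are these. The last three concern only the PMP.
\begin{enumerate}[label=(\roman*),leftmargin=25pt]
\item The constraints are the Euler--Lagrange equations of the time-dependent Lagrangian obtained by substituting $u(t)$ in $L$, as in \cite[Sect.~1 and 2.3]{CGS1}. So $d/dt$ acts on the control too. In \cite[Sect.~3.2]{CGS1} and in \cite{CGS2} the control is instead held fixed in time derivatives. The two readings agree for Lagrangians of the form
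\begin{equation}\label{split}
L=L_0\Big(t,q,\ldots,\frac{d^rq}{dt^r}\Big)+V(t,q,u)\ .
\end{equation}
For general $L$, the homotopy formula under the second reading needs an additional term, given in \eqref{defect}.
\item The integer $r$ exceeds the order of the cost, which can always be arranged by increasing it. All sums in the definition of $\mu'$ run from $0$ to $r-1$ (in \cite{CGS1} one of them is misprinted as starting from $1$).
\item For constraints of normal type, the state of the equivalent first order system determines those derivatives of $q$ that occur in $\p L/\p u$. In \cite[Lemma 7.2]{CGS1} this is taken for granted for all derivatives up to order $2r-1$.
\item The initial data of a needle variation tend to that of $q_o$ as $\ve\to0$. This is explicit in \cite[Def.~3.1]{CGS2}.
\item Needle variations are admissible (Definition \ref{needle}). This holds if the smoothed needles compete in the minimisation, as they do in the proof in \cite{CGS1}. It also holds whenever the set of control values is connected.
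\end{enumerate}

\section{Preliminaries}\label{prelim}

\subsection{Notational issues}
We fix $T>0$, an $N$-dimensional manifold $\cQ$ and the closure $K\subset\bR^M$ of a bounded open set with smooth boundary. For a curve $q:[0,T]\to\cQ$ we write $q_{(\beta)}$ for its $\beta$-th time derivative in coordinates, and $j^r_tq=(t,q_{(0)}(t),\ldots,q_{(r)}(t))$ for its jet. Dots also denote time derivatives. Products of tuples are scalar products. For functions of $(t,s)\in[0,T]\times[0,1]$ we put $\delta:=\p/\p s$.

\subsection{Controlled Lagrangians and the first variation formula}
A \emph{controlled Lagrangian} is a smooth function $L(t,q_{(0)},\ldots,q_{(r)},u)$, with $r\geq1$. It need not depend on $q_{(r)}$. Along a pair of curves $(q(t),u(t))$ we define
\begin{equation}\label{momenta}
\psi_r:=0\ ,\qquad \psi_{\beta-1}:=\frac{\p L}{\p q_{(\beta)}}-\dot\psi_\beta\qquad(\beta=r,\ldots,0)\ .
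\end{equation}
Explicitly, $\psi_\beta=\sum_{\alpha>\beta}(-d/dt)^{\alpha-\beta-1}\,\p L/\p q_{(\alpha)}$. Thus $\psi_0,\ldots,\psi_{r-1}$ are the Ostrogradsky momenta, and the \emph{controlled Euler--Lagrange equations} are $\psi_{-1}=0$.

A \emph{variation} is a smooth map $F=(q(t,s),u(t,s))$ on $[0,T]\times[0,1]$ that solves these equations for each $s$.

\begin{lem}[First variation formula]\label{first}
Along any variation, $\theta:=\sum_{\beta=0}^{r-1}\psi_\beta\,\delta q_{(\beta)}$ satisfies
\begin{equation}\label{firstvar}
\delta L=\frac{\p L}{\p u}\,\delta u+\dot\theta\ .
\end{equation}
\end{lem}

\begin{proof}
Since $\psi_{-1}=\psi_r=0$,
\[
\dot\theta=\sum_{\beta=0}^r(\dot\psi_\beta+\psi_{\beta-1})\,\delta q_{(\beta)}
=\sum_{\beta=0}^r\frac{\p L}{\p q_{(\beta)}}\,\delta q_{(\beta)}
=\delta L-\frac{\p L}{\p u}\,\delta u\ .\qedhere
\]
\end{proof}

The function $\theta$ does not depend on the chart, so \eqref{firstvar} holds globally. Indeed, the computation is valid with $\delta q$ replaced by any vector field $Y$ along $q(\cdot,s)$, and identifies $\dot\theta$ with the derivative of $L$ in the direction $Y$. Take $Y=\delta q$ near $t_0$ and $Y=0$ near a neighbouring time $t_1$. Then $\theta(t_0,s)$ is the integral of this intrinsic quantity from $t_1$ to $t_0$.

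\section{Defining triples, generalised Mayer problems and labour}\label{triples}

We now recall the objects that occur in the statements of \cite{CGS1}. A \emph{defining triple} $(\cK,L,C)$ consists of:
\begin{itemize}[leftmargin=15pt]
\item A set $\cK$ of pairs $(u,\sigma)$, where $u:[0,T]\to K$ is smooth and the initial datum $\sigma$ is a jet at $t=0$. Further constraints concern only the initial time: if $(u,\sigma)\in\cK$, then $(v,\sigma)\in\cK$ for every smooth $K$-valued $v$ equal to $u$ near $0$.
\item A controlled Lagrangian $L$ whose equations have, for each $(u,\sigma)\in\cK$, exactly one solution on $[0,T]$ with control $u$ and initial datum $\sigma$. These solutions, and the variations formed by them, are called \emph{$\cK$-controlled}.
\item A \emph{terminal cost} $C$, which is a smooth function of $j^{r-1}_Tq$.
\end{itemize}
Costs of any order are covered, because increasing $r$ does not change the equations. The \emph{generalised Mayer problem} asks for the $\cK$-controlled curves of least cost, which are called \emph{optimal}.

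Let $F$ be a variation and $\kappa:=\pi/(2T)$. For each $s$ and each $0\leq\beta\leq r-1$ we define three $\bR^N$-valued functions $h_\beta,a_\beta,b_\beta$ of $t$, denoted by $\mathbf h_\beta,\mathbf h'_\beta,\mathbf h''_\beta$ in \cite[Sect.~5.1]{CGS1}. The first solves $\ddot h=h$, the other two solve
\begin{equation}\label{fourth}
w_{(4)}=\kappa^4w\ ,\qquad w(0)=\dot w(0)=0\ ,
\end{equation}
and they are fixed by the conditions\footnote{In \cite{CGS1} the cost is extended to all times and $\ddot a_\beta(T)$ is the $\beta$-th momentum of $L+dC/dt$. This is the same condition. Indeed $\p(dC/dt)/\p q_{(\beta)}=\frac{d}{dt}(\p C/\p q_{(\beta)})+\p C/\p q_{(\beta-1)}$ for $\beta\geq1$, and $\p C/\p q_{(r)}=0$. So by \eqref{momenta} the momenta of $dC/dt$ are the $\p C/\p q_{(\beta)}$.}
\begin{align}
(h_\beta,\dot h_\beta)&=(q_{(\beta)},\,-\psi_\beta)&&\text{at }t=0\ ,\label{bh}\\
(\dot a_\beta,\ddot a_\beta)&=(q_{(\beta)},\,\psi_\beta+\p C/\p q_{(\beta)})&&\text{at }t=T\ ,\label{ba}\\
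(\dot b_\beta,\ddot b_\beta)&=(h_\beta,\dot h_\beta)&&\text{at }t=T\ .\label{bb}
\end{align}
These functions exist, are unique and are smooth in $(t,s)$. In fact $\cosh\kappa t-\cos\kappa t$ and $\sinh\kappa t-\sin\kappa t$ form a basis of the scalar solutions of \eqref{fourth}, in which the map $w\mapsto(\dot w(T),\ddot w(T))$ has determinant $2\kappa^3\sinh(\pi/2)\neq0$.

With $R(h):=\frac12(|h|^2+|\dot h|^2)$ and $S(w):=\frac12(\kappa^4|w|^2-|\ddot w|^2)$, the \emph{corrective function} is
\begin{equation}\label{mu}
\begin{split}
\mu'(t,s):={}&-\int_0^t\Big(L+\sum_{\beta=0}^{r-1}\big(R(h_\beta)+S(a_\beta)+S(b_\beta)\big)\Big)\Big|_{(\tilde t,s)}\,d\tilde t\\
&+\sum_{\beta=0}^{r-1}\int_0^s\big(a_{\beta(3)}\,\delta a_\beta+b_{\beta(3)}\,\delta b_\beta\big)\Big|_{(t,\tilde s)}\,d\tilde s
\end{split}
\end{equation}
(the prime is part of the name). The \emph{labour} of $F$ is the double integral of \cite[Thm.~6.6]{CGS1}:
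\begin{equation}\label{W}
\cW(F):=\int_0^T\!\!\int_0^1\Big(-\frac{\p L}{\p u}\,\delta u-\frac{\p^2\mu'}{\p t\,\p s}\Big)\,ds\,dt\ .
\end{equation}
We shall use the abbreviations
\begin{gather*}
\cI(F):=-\int_0^T\!\!\int_0^1\frac{\p L}{\p u}\,\delta u\,ds\,dt\ ,\\
\Delta\mu'(F):=\mu'(T,1)-\mu'(T,0)\ ,\qquad \Delta C(F):=C|_{s=1}-C|_{s=0}\ .
\end{gather*}
Conditions \eqref{bh} and \eqref{ba} use a chart around each of the curves $q(0,\cdot)$ and $q(T,\cdot)$. If one chart does not suffice, subdivide $[0,1]$ and add the contributions to $\cW$ and $\Delta\mu'$. By the next theorem the result does not depend on these choices.

\section{The Principle of Minimal Labour}\label{labour}

\subsection{The homotopy formula}

\begin{theo}[Homotopy Formula]\label{homotopy}
Every variation $F$ satisfies
\begin{equation}\label{key}
\delta\mu'(T,s)=\delta C-\int_0^T\frac{\p L}{\p u}\,\delta u\,dt\ .
\end{equation}
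Consequently
\begin{equation}\label{keyint}
\Delta\mu'(F)=\Delta C(F)+\cI(F)\qquad\text{and}\qquad\cW(F)=-\Delta C(F)\ .
\end{equation}
\end{theo}

\begin{proof}
The equations $\ddot h=h$ and $w_{(4)}=\kappa^4w$ give
\[
\delta R(h)=\frac{\p}{\p t}\big(\dot h\,\delta h\big)\ ,\qquad
\delta S(w)=\frac{\p}{\p t}\big(w_{(3)}\,\delta w-\ddot w\,\delta\dot w\big)\ .
\]
Apply $\delta$ to \eqref{mu} at $t=T$. For $w=a_\beta,b_\beta$ there are no boundary terms at $t=0$, by \eqref{fourth}, and the terms $w_{(3)}\,\delta w$ at $t=T$ cancel against the second line of \eqref{mu}. Hence
\[
\delta\mu'(T,s)=-\int_0^T\delta L\,dt
+\sum_\beta\dot h_\beta\,\delta h_\beta\Big|_{0}
+\sum_\beta\ddot a_\beta\,\delta\dot a_\beta\Big|_{T}
+\sum_\beta\big(\ddot b_\beta\,\delta\dot b_\beta-\dot h_\beta\,\delta h_\beta\big)\Big|_{T}\ .
\]
By \eqref{bh}, \eqref{ba} and \eqref{bb}, the three sums equal $-\theta(0,s)$, $\theta(T,s)+\delta C$ and $0$, respectively. Now \eqref{firstvar} gives \eqref{key}, and integration in $s$ gives the first identity in \eqref{keyint}. Finally $\mu'(0,s)=0$, because $a_\beta$ and $b_\beta$ vanish at $t=0$. So $\cW=\cI-\Delta\mu'=-\Delta C$.
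\end{proof}

\subsection{The principle}

\begin{theo}[Generalised Principle of Minimal Labour]\label{pml}
If $q_o$ is optimal for a defining triple $(\cK,L,C)$, then $\cW(F)\leq0$ for every $\cK$-controlled variation $F$ starting from $q_o$. The converse holds if any two $\cK$-controlled curves are joined by a $\cK$-controlled variation.
\end{theo}

\begin{proof}
By \eqref{keyint}, $\cW(F)\leq0$ exactly when the last curve of $F$ costs at least as much as the first.
\end{proof}

The infinitesimal version \cite[Thm.~6.7]{CGS1} follows as well. For such a variation of an optimal curve one has $\delta C\geq0$ at $s=0$, and by \eqref{key} the time integral of the integrand of \eqref{W} is $-\delta C$.

\section{The generalised Pontryagin Maximum Principle}\label{pmp}

As in \cite[Sect.~7.2]{CGS1}, in this section the data and the controlled curves are assumed to be defined also for controls with values in a convex set $\check K\supset K$, which we take to be compact. We fix $(u_o,\sigma_o)\in\cK$, with curve $q_o$, and put
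\[
\cP_t(v):=-L(j^r_tq_o,v)\ ,\qquad v\in\check K\ .
\]

\subsection{Differential constraints of normal type}

\begin{definition}\label{normal}
The constraints are \emph{of normal type} if they reduce to a smooth system $\dot y=g(t,y,u)$ on an open subset of a Euclidean space, in the following sense. To each pair $(u,\sigma)$, with controlled curve $q$, there corresponds a solution $y$ on $[0,T]$ with control $u$, such that:
\begin{enumerate}[label=(N\arabic*),leftmargin=32pt]
\item $q(t)$ is a fixed smooth function of $(t,y(t))$, and $y(0)$ is determined by $\sigma$ and by the germ of $u$ at $0$, continuously in $\sigma$;
\item $\frac{\p L}{\p u}(j^r_tq,v)$ is a fixed continuous function of $(t,y(t),v)$, for $v\in\check K$.
\end{enumerate}
\end{definition}

Condition (N2) is convention (iii). It holds if $j^r_tq$ is a continuous function of $(t,y)$, and it follows from (N1) for the Lagrangians \eqref{split}. The definition also covers the Lagrangians $p\,(x_{(r)}-f(j^{r-1}_tx,u))$ of \cite{CGS1,CGS2}. For these, $y$ consists of $x,\ldots,x_{(r-1)}$ and their momenta, the last of which is $p$, and \eqref{momenta} supplies the equations for the momenta.

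We need one standard estimate (compare \cite[Prop.~3.2.2]{BP} and \cite[Lemma 2.1]{CGS2}). Let $y_o$ correspond to $(u_o,\sigma_o)$. For solutions $y,\tilde y$ with controls $u,\tilde u$ put
\[
d(y,\tilde y):=|y(0)-\tilde y(0)|+\operatorname{meas}\{t:u(t)\neq\tilde u(t)\}\ .
\]

\begin{lem}\label{gronwall}
There is a constant $c$ such that $\sup_t|y-\tilde y|\leq c\,d(y,\tilde y)$ whenever $d(y,y_o)$ and $d(\tilde y,y_o)$ are small enough.
\end{lem}

\begin{proof}
Let $B$ bound $g$ and $\p g/\p y$ for controls in $\check K$, on a compact tube $|y-y_o(t)|\leq\rho$. While both solutions stay in the tube,
\[
|y-\tilde y|(t)\leq(1+2B)\,d(y,\tilde y)+B\int_0^t|y-\tilde y|\ .
\]
Gronwall's inequality gives the estimate with $c=(1+2B)e^{BT}$. Taking $\tilde y=y_o$ shows that a solution with $c\,d(y,y_o)<\rho$ never leaves the tube.
\end{proof}

\subsection{Generalised needle variations}
Fix $\tau\in(0,T)$, $\omega\in K$ and $k>0$. For small $\ve>0$ let
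\[
J_\ve:=[\tau-\ve-k\ve^2,\ \tau+k\ve^2]\subset(0,T)\ .
\]
A \emph{smoothed needle} is a smooth map $u_\ve:[0,T]\to\check K$ equal to $\omega$ on $[\tau-\ve,\tau]$ and to $u_o$ outside $J_\ve$.

\begin{definition}\label{needle}
A \emph{needle variation} of $q_o$ is a family of variations $F_\ve$, $0<\ve\leq\ve_o$, with controls $(1-s)u_o+su_\ve$ and initial data $\Sigma(\ve,s)$. We require that $(u_o,\Sigma(\ve,s))\in\cK$, that $\Sigma(\ve,0)=\sigma_o$, and that $\Sigma(\ve,s)\to\sigma_o$ uniformly in $s$ as $\ve\to0$. The needle variation is \emph{admissible} if at least one of the following holds:
\begin{enumerate}[label=(\alph*),leftmargin=25pt]
\item the pairs $(u_\ve,\Sigma(\ve,1))$ compete in the minimisation, either because the $u_\ve$ are $K$-valued or because optimality is understood among $\check K$-valued controls;
\item $\omega$ lies in the connected component of $K$ that contains $u_o([0,T])$.
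\end{enumerate}
\end{definition}

\begin{lem}\label{expansion}
Let the constraints be of normal type and let $(F_\ve)$ be a needle variation of $q_o$. Then
\begin{equation}\label{Ilimit}
\lim_{\ve\to0^+}\frac{\cI(F_\ve)}{\ve}=\cP_\tau(\omega)-\cP_\tau(u_o(\tau))\ .
\end{equation}
If $q_o$ is optimal and $(F_\ve)$ is admissible, then also
\begin{equation}\label{Climit}
\liminf_{\ve\to0^+}\frac{\Delta C(F_\ve)}{\ve}\geq0\ .
\end{equation}
\end{lem}

\begin{proof}
By (N1) and Lemma \ref{gronwall}, the solutions $y$ of $F_\ve$ tend to $y_o$ uniformly in $(t,s)$. By (N2), evaluating $\p L/\p u$ on the jets of $q_o$ instead of those of $F_\ve$, at the same control value, changes it by a uniform $o(1)$. The function $\delta u=u_\ve-u_o$ is uniformly bounded and vanishes outside $J_\ve$, so this changes $\cI(F_\ve)$ by $o(\ve)$. The integrand has now become $\delta\,\cP_t\big((1-s)u_o+su_\ve\big)$, whence
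\[
\cI(F_\ve)=\int_{J_\ve}\big(\cP_t(u_\ve(t))-\cP_t(u_o(t))\big)\,dt+o(\ve)
=\ve\,\big(\cP_\tau(\omega)-\cP_\tau(u_o(\tau))\big)+o(\ve)\ .
\]
This is \eqref{Ilimit}. In case (a) we have $\Delta C(F_\ve)\geq0$, which gives \eqref{Climit}.

Case (b), which is not treated in \cite{CGS1}, needs one more step. Modify $u_\ve$ on the two end intervals of $J_\ve$, of length $k\ve^2$, to obtain a smooth $K$-valued control $v_\ve$. On the first interval, bring $u_o$ to rest by reparameterising time and then follow a smooth path in $K$ to $\omega$, constant near its ends. On the second, do the same in reverse order. Such paths exist because a component of $K$ is a connected manifold with boundary. The pair $(v_\ve,\Sigma(\ve,1))$ is in $\cK$, so it costs at least as much as $q_o$. By Lemma \ref{gronwall}, its state $y(T)$ is within $O(\ve^2)$ of that of $(u_\ve,\Sigma(\ve,1))$. For controls equal to $u_o$ near $T$, differentiating the relation in (N1) along $\dot y=g(t,y,u_o(t))$ shows that the cost is a fixed smooth function of $y(T)$. Hence $\Delta C(F_\ve)\geq-O(\ve^2)$.
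\end{proof}

\subsection{The generalised Pontryagin Maximum Principle}

\begin{theo}[Generalised PMP]\label{gpmp}
Let $(\cK,L,C)$ be a defining triple with constraints of normal type and let $q_o$ be optimal. Every admissible needle variation $(F_\ve)$ of $q_o$ satisfies
\begin{equation}\label{PMP}
\cP_\tau(\omega)-\liminf_{\ve\to0^+}\frac{\Delta\mu'(F_\ve)}{\ve}\leq\cP_\tau(u_o(\tau))\ .
\end{equation}
\end{theo}

\begin{proof}
By \eqref{keyint} and \eqref{Ilimit}, the left hand side equals
\[
\cP_\tau(u_o(\tau))-\liminf_{\ve\to0^+}\frac{\Delta C(F_\ve)}{\ve}\ ,
\]
and \eqref{Climit} concludes the proof.
\end{proof}

Following \cite[Cor.~7.7]{CGS1}, a needle variation is called \emph{good} if each $F_\ve$ satisfies
\begin{equation}\label{good}
\int_0^T\big(L|_{s=1}-L|_{s=0}\big)\,dt-\int_0^1\big(\delta C+\theta(T,s)-\theta(0,s)\big)\,ds\geq0\ .
\end{equation}

\begin{cor}[Generalised PMP, second version]\label{gpmp2}
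Under the hypotheses of Theorem \ref{gpmp}, if the admissible needle variation is good, then $\cP_\tau(\omega)\leq\cP_\tau(u_o(\tau))$.
\end{cor}

\begin{proof}
By \eqref{firstvar}, inequality \eqref{good} says that $\cI(F_\ve)+\Delta C(F_\ve)\leq0$. Divide by $\ve$ and apply Lemma \ref{expansion}.
\end{proof}

\subsection{The classical Pontryagin Maximum Principle}
Let $K$ be connected, $q=(x,p)$ and $L=p\,(\dot x-f(t,x,u))$. Let $C$ depend only on $x(T)$, with $x(0)$ fixed and $p(0)$ free. The constraints are of normal type with $y=q$, and along any variation $L=0$ and $\theta=p\,\delta x$.

The equation for $p$ is linear and $p$ does not affect the cost. So we may choose $p(0)$, for an optimal curve and for all curves of a needle variation, so that $p(T)=-\p C/\p x$. These initial data converge as required in Definition \ref{needle}: apply Lemma \ref{gronwall} first to the equation for $x$, and then backwards in time to the system for $(x,p)$. The left hand side of \eqref{good} is now zero, and Corollary \ref{gpmp2} gives
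\[
p_o(\tau)\,f(\tau,x_o(\tau),\omega)\leq p_o(\tau)\,f(\tau,x_o(\tau),u_o(\tau))
\qquad\text{for all }\tau\in(0,T),\ \omega\in K\ .
\]

\section{A discussion of basic examples and some concluding remarks}\label{examples}

\subsection{Why the conventions are needed}
The items below correspond to conventions (i)--(v), and none of them is used in the proofs. Unless stated otherwise, $T=1$, $K=[-1,1]$, the initial data are free and $C=0$, so that every controlled curve is optimal.

\smallskip
(i) Suppose that $u$ is held fixed in the time derivatives in \eqref{momenta}. The $\psi_\beta$ are then functions of a jet and of $u$, and their true time derivatives contain the additional term $(\p\psi_\beta/\p u)\,\dot u$. Keeping this term in the proofs of Lemma \ref{first} and Theorem \ref{homotopy} gives
\begin{equation}\label{defect}
\cW(F)=-\Delta C(F)-\int_0^T\!\!\int_0^1\sum_{\beta=0}^{r-1}\Big(\frac{\p\psi_\beta}{\p u}\,\dot u\Big)\,\delta q_{(\beta)}\,ds\,dt\ .
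\end{equation}
Under this reading, the homotopy formula of \cite{CGS1} holds exactly when the last integral vanishes, as it does for \eqref{split}.

It need not vanish. For $L=\frac12\dot q^2+u\dot q$ the constraint becomes $\ddot q=0$. The variation $q=-s$, $u=t$ has $\cW=1$, against the Principle of Minimal Labour. The needle variations with $u_o=t$ and $q=-\ve s$ have $\cP_\tau=0$ and $\Delta\mu'=-\ve$, against \eqref{PMP}.

\smallskip
(ii) Take $L=\frac12\dot q^2$ with $\dot q(0)=0$, and the extended cost $C=t\dot q$. Again all curves are optimal. If one keeps $r=1$, the prescription of \cite{CGS1} is $\ddot a_0(1)=\dot q(1)+1$, which gives $\delta\mu'(1,s)=\delta q(1,s)$. The variation $q=-s$ then has $\cW=1$.

For the range of summation, take $L=p\,(\dot x-u)$ and the variation $u=s$, $x=st$, $p=0$. Here $h_0=b_0=0$, and at $(t,s)=(1,1)$ the term $\beta=0$ in the second line of \eqref{mu} equals $-\kappa\cosh(\pi/2)/(2\sinh^2(\pi/2))\neq0$. Omitting it destroys \eqref{keyint}.

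\smallskip
(iii) For $L=-\frac12(\dot q-u)^2$ the variables $y=(q,\dot q-u)$ satisfy $\dot y=(y^2+u,0)$, where $y^2$ is the second component. Condition (N1) holds and (N2) fails. Take $u_o=0$, $q_o=0$ and $\Sigma\equiv\sigma_o$. Along $F_\ve$ we have $\p L/\p u=\dot q-u=0$, so $\Delta\mu'=0$. But $\cP_\tau(\omega)=\omega^2/2$, and \eqref{PMP} fails for $\omega\neq0$.

\smallskip
(iv) For $L=p\,(\dot x-u)$ take $u_o=0$, $\omega=1$ and the initial data $x(0)=0$, $p(0)=-s$, independent of $\ve$. Then $\cP_\tau=0$ and $\Delta\mu'=-\ve/2+O(\ve^2)$, so \eqref{PMP} fails.

\smallskip
(v) For the same $L$ take $K=[-2,-1]\cup[1,2]$, $x(0)=p(0)=0$ and $C=x(1)^2$. A smooth $K$-valued control stays in one component, so $u_o=1$ is optimal among such controls. For $\omega=-1$ we find $\cP_\tau=0$ and $\Delta\mu'=\Delta C=-4\ve+O(\ve^2)$, so \eqref{PMP} fails.

\subsection{Concluding remarks}
By \eqref{keyint}, the corrective term can be computed without solving for $h_\beta$, $a_\beta$ and $b_\beta$. We introduced these functions only because the statements of \cite{CGS1} are written in terms of them.

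The proof of Theorem \ref{gpmp} also identifies the gap between the two sides of \eqref{PMP}. For constraints of normal type and any needle variation, of an optimal curve or not, the gap is $\liminf_{\ve\to0^+}\Delta C(F_\ve)/\ve$. Inequality \eqref{PMP} is therefore equivalent to the condition that the variation does not lower the cost to first order in $\ve$.

\end{document}
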